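# Universality of the Polytope of Cross-Monotonic Cost Sharing Methods

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A provider who serves many selfish users from a common facility has to decide how they will split its cost. Moulin and Shenker [6] showed that a budget balanced, group strategyproof mechanism can be obtained from any *cross-monotonic* cost sharing method, that is, one under which nobody's share rises when more users are served. A submodular cost function typically has many such methods, and a provider who wants the best one needs to know what they look like.

For a single coalition the picture is simple. By a theorem of Shapley [8], every corner point of the core is obtained by ordering the users and charging each her incremental cost. The same rule, applied to all coalitions, gives a cross-monotonic method [9]. Jain and Vazirani [5] showed that these *incremental methods* are corner points of the polytope of all cross-monotonic methods, and gave an example with three users in which there are others. They left open the problem of characterizing the remaining corner points, and singled out *cardinality cost functions*, for which the cost of a coalition depends only on its size. We know of no later solution to either question.

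In this paper we show that the special case already contains all rational polytopes. Fix a nondecreasing concave sequence $c$ with $c(0)=0$, and let a coalition of $j$ users cost $c(j)$. If $c$ is linear, there is only one cross-monotonic method. For every other $c$, and all sufficiently large numbers $n$ of users, we prove the following in Section 5.

1. Every rational polytope whose description in standard form has at most $2^n/n^{22}$ bits is affinely isomorphic to a face of the polytope of cross-monotonic methods. Its coordinates appear as cost shares, up to a common shift and scaling. The bound is optimal up to a factor polynomial in $n$.

2. If $c$ is integer valued, some corner point charges a user a price whose denominator has at least $2^n/n^{23}$ binary digits. The number of digits is again optimal up to a polynomial factor.

These results apply even to the *unit cost function*, under which every nonempty coalition costs 1. This is multicasting to users who all sit behind one link. Its cross-monotonic methods are the regular stochastic choice rules of choice theory, and the mixtures of its incremental methods are the random utility models [2].

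One could still hope that a manageable list of corner points generates every method approximately. In Section 6 we rule this out for the unit cost function: even if an error of $1/300$ of the cost is allowed, the list must be doubly exponentially long.

The model for our main theorem is the result of De Loera and Onn [3] that every rational polytope is a three-way transportation polytope. There the marginals are chosen to suit the polytope being represented. Here the cost function is given in advance, and the only freedom is the choice of tight inequalities. Within cooperative game theory, Norde and Reijnierse [7] describe the games that have at least one cross-monotonic method. Grabisch and Tiwary [4] give complexity-theoretic obstacles to describing the extreme rays of certain cones of games. Both results concern sets of games, rather than the methods of one game.

Our proof writes a linear system on coalitions of one size $s$, close to $n/2$. Their budget constraints serve as the equations, and coalitions of size $s+1$ copy values between them. The preparations in Section 3 use familiar ideas: binary expansion of coefficients, as in [3], and randomized routing in the style of Valiant and Brebner [10]. The main work, in Sections 4 and 5, is to hold all the other shares in place using nothing but tight cross-monotonicity constraints.

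## 2. THE MODEL

Let $U=\{1,\dots,n\}$ be the set of users. A nondecreasing submodular cardinality cost function has the form $C(S)=c(|S|)$, where $c(0)=0$ and the marginal costs $m_j=c(j)-c(j-1)$ satisfy $m_1\ge\dots\ge m_n\ge0$.

A *cost sharing method* assigns a share $\xi(S,i)\ge0$ to each user $i$ of each coalition $S$, subject to the *budget constraints* $\sum_{i\in S}\xi(S,i)=C(S)$. It is *cross-monotonic* if
$$\xi(S,i)\ge\xi(S+j,i)\qquad\text{for all } i\in S,\ j\notin S.$$
The cross-monotonic methods form a polytope $\mathcal P$ with $n2^{n-1}$ coordinates.

Let $a(j)=c(j)/j$ be the average cost. Let $h(j)=c(j)-jm_j$ be the deficit that results from charging each of $j$ users the marginal cost. Direct calculation gives
$$h(j+1)-h(j)=j(m_j-m_{j+1}),\qquad a(j-1)-a(j)=\frac{h(j)}{j(j-1)}. \tag{1}$$
Thus $h$ is nondecreasing, $0\le h(j)\le c(n)$, and $h(j)=0$ exactly when $c$ is linear up to $j$.

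Some distance from linearity is necessary. For example, if $c(j)=\min(j,n-1)$ then $\mathcal P$ is a simplex. We will assume only that
$$h(\lceil n/2\rceil)\ \ge\ 2^{-\sqrt n/4}\,c(n)\ >\ 0. \tag{2}$$

Every nonempty rational polytope is affinely isomorphic to one in *standard form*,
$$\mathcal Q=\{z\in\mathbb R^d: z\ge0,\ Az=b\},$$
with $A$ and $b$ integral. The *size* $L$ of this description is the total number of binary digits in the nonzero entries of $A$ and $b$. Polytopes are always nonempty and bounded.

The *rank* of $i$ in $S$ is the number of members of $S$ that are at most $i$. The "first" users of $S$ are those of smallest rank. Two sets of equal size are *neighbors* if they differ by exchanging one element. We call the last four users of $U$ *special* and denote them by $w_1,\dots,w_4$. The rest are *ordinary*. Logarithms are to base 2, and throughout $n$ exceeds a sufficiently large absolute constant.

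## 3. WRITING A POLYTOPE ON COALITIONS

A *simple system* has nonnegative variables, each of type 1, 2 or 3. Each of its equations says that one, two or three variables of distinct types sum to 1. Each variable occurs in at least one and at most three equations.

LEMMA 1. *For every polytope $\mathcal Q$ of size $L$ there is a simple system with $O(L)$ variables and equations, whose solution set is mapped bijectively onto $4^{-L}\mathcal Q$ by a coordinate projection.*

PROOF. The product of $1+|e|$ over all entries $e$ of $(A\mid b)$ is at most $2^L$. This product bounds every absolute row sum and every subdeterminant. By Cramer's rule, all coordinates in $\mathcal Q$ are at most $2^L$.

We first use one constraint $v_0=1$ and constraints of the form $v+v'=v''$. The constraint $v+v=v$ provides the constant 0, and with it equality tests. Halving $v_0$ a total of $2L$ times provides the constant $\epsilon=4^{-L}$.

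Introduce variables for the numbers $\epsilon z_j$. Multiply each row of $Az=b$ by $\epsilon$ and move the negative terms across. Compute both sides by doubling and adding, and equate them. This takes $O(L)$ constraints in all. Every auxiliary variable is determined by $z$, and for $z\in\mathcal Q$ it lies in $[0,1]$, because $\epsilon\cdot2^L\cdot2^L=1$. Every $z_j$ occurs, since $\mathcal Q$ is bounded.

Replace each constraint $v+v'=v''$ by $v+v'+\bar v=1$ and $v''+\bar v=1$, with a new variable $\bar v$.

Finally, replace a variable that has $k$ occurrences by a chain $v_1,\dots,v_{6k}$ with equations $v_p+v_{p+1}=1$. Give $v_p$ the type congruent to $p$ modulo 3. The odd copies are all equal, and $v_{6i-5},v_{6i-3},v_{6i-1}$ have three different types. Use one of these three for the $i$th occurrence, choosing distinct types within each equation. □

The incidence graph between variables and equations is bipartite, with degrees between 1 and 3. We now place it among the coalitions.

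LEMMA 2. *Let $n/2\le s\le n/2+\sqrt n$. Let $G$ be a graph with at most $2^n/n^{21}$ vertices and degrees between 1 and 3. There are disjoint nonempty families $Y_v$ of coalitions of size $s$, one for each vertex $v$, such that:*

1. *every member of $Y_v$ contains all the special users and omits user 1;*
2. *each $Y_v$ is connected under the neighbor relation;*
3. *for $v\ne v'$, some member of $Y_v$ has a neighbor in $Y_{v'}$ iff $vv'$ is an edge.*

PROOF. Let $\ell=\lceil5\log n\rceil+1$. From the users $2,\dots,n-4$, set aside $2\ell+2$ pairs. Choosing one user from each pair encodes a binary word of length $2\ell+2$.

There remain $n'=n-4\ell-9$ of these users. Let $J$ be the neighbor graph on their subsets of size $t=s-2\ell-6$. A point of $J$, a word and the special users together form a coalition satisfying condition 1. On these coalitions, the neighbor graph is the Cartesian product of $J$ with the cube of words. Since $|t-n'/2|\le\sqrt n+2$, we have $|J|=\Omega(2^{n'}/\sqrt n)$, and so $|J|\ge2^n/n^{21}$.

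We first draw $G$ in $J$, allowing overlaps. Place its vertices independently and uniformly, and join the ends of each edge by a uniformly random shortest path. A path has at most $n$ points, so by symmetry it contains a given point with probability at most $n/|J|$.

Split the edges into five matchings. Within a matching the paths are independent, so the probability that at least $6n$ of them contain a given point is at most
$$\binom{|J|}{6n}\left(\frac n{|J|}\right)^{6n}\le(e/6)^{6n}<2^{-6n}.$$
By the union bound, we can fix a drawing in which no point is on more than $30n$ paths.

Let $X_v$ be the union of the paths of the edges at $v$. It is connected and has at most $3n$ points. Each point lies in at most $60n$ of these sets, and has at most $n^2$ points within distance 1. Hence $X_v$ comes within distance 1 of at most $180n^4$ other sets. Greedily choose colors $\chi(v)\in\{1,\dots,n^5\}$ so that vertices whose sets are within distance 1 get different colors.

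We use the words to remove the overlaps. Give each color $i$ its own word $e_i\in\{0,1\}^\ell$ of even weight, and define
$$B_{\{i\}}=\{(e_i,x,00),\,(x,e_i,11): x\in\{0,1\}^\ell\}\cup\{(e_i,e_i,01)\},$$
$$B_{\{i,j\}}=\{(e_i,e_j,01)\}\qquad(i<j).$$
These sets are disjoint and connected. Different $e_i$ differ in at least two bits, so two distinct sets are adjacent exactly when the index of one contains the index of the other.

For each vertex $v$, put the piece $X_v\times B_{\{\chi(v)\}}$ into $Y_v$, and label it $\{v\}$. For each edge $vv'$, take a point $T$ on its path. Put the piece $\{T\}\times B_{\{\chi(v),\chi(v')\}}$ into exactly one of $Y_v$ and $Y_{v'}$, and label it $\{v,v'\}$. This gives condition 2 and all the required adjacencies.

Suppose two pieces intersect or are adjacent. Then the sets $X_v$ of all vertices in their labels are pairwise within distance 1, so $\chi$ is injective on the union of the labels. If the pieces intersect, their color sets are equal, so they are the same piece. If they are adjacent, their color sets are nested, and hence so are their labels. For pieces of $Y_v$ and $Y_{v'}$ with $v\neq v'$, this makes $vv'$ an edge. □

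## 4. A FAMILY OF CROSS-MONOTONIC METHODS

In coalitions of sizes $s$ and $s+1$, almost everybody will pay either a low price $\lambda$ or a high price $\mu$. The next lemma chooses these prices so that the budgets balance.

LEMMA 3. *Assume (2). There are integers $r,k\ge20$ such that $s=r+k+1$ lies in $[n/2,\,n/2+\sqrt n]$, and numbers*
$$a(s+2)=\lambda<\mu\le\nu\le a(s-2),\qquad r+4\le\beta\le s-3,$$
*such that, with $u=\mu-\lambda$,*
$$c(s-1)=(r-1)\nu+(k+1)\mu,\qquad c(s)=s\mu-(r+1)u,\qquad c(s+1)=(s+1)\mu-\beta u.$$

PROOF. Starting at $\lceil n/2\rceil$, take $\lceil\sqrt n/4\rceil$ steps of length 3. If $h$ more than doubled at each step, it would exceed $c(n)$ by (2). So some $s$ in the stated range satisfies $0<h(s+2)\le2h(s-1)$. By (1), the four numbers $d_j=a(j-1)-a(j)$, for $s-1\le j\le s+2$, are positive and within a factor 3 of each other.

Put $\lambda=a(s+2)$ and
$$\alpha=a(s)-\lambda=d_{s+1}+d_{s+2},\qquad \alpha'=a(s-1)-\lambda=\alpha+d_s.$$
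Then $2/5\le\alpha/\alpha'\le6/7$. Let
$$k=\lceil s\alpha/\alpha'\rceil,\qquad r=s-k-1,\qquad u=s\alpha/k,\qquad\mu=\lambda+u.$$
Both $k$ and $r$ are $\Omega(n)$, and the equation for $c(s)$ holds. Also $0\le\alpha'-u<\alpha'/k$, so $\mu\le a(s-1)$.

Define $\nu$ and $\beta$ by the other two equations. Since $\alpha'\le9d_{s-1}$,
$$0\le\nu-a(s-1)=\frac{(k+1)(\alpha'-u)}{r-1}\le\frac{2\alpha'}{r-1}\le d_{s-1}.$$
This gives the bounds on $\nu$. Since $1/4\le d_{s+2}/\alpha\le3/4$,
$$s+1-\beta=k\cdot\frac{s+1}{s}\cdot\frac{d_{s+2}}{\alpha}\in[k/4,\,4k/5]\subseteq[4,\,k-2].$$
This gives the bounds on $\beta$. □

Let $\mathcal Q$ have size at most $2^n/n^{22}$, and let $\mathcal Q'$ be the solution set of its simple system. Apply Lemma 2 to the incidence graph. We get a family $Y_v$ for each variable $v$ and a family $Y_e$ for each equation $e$. Call a coalition of size $s$ *active* if it lies in one of these families, and *inactive* otherwise.

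For each $q\in\mathcal Q'$ we define a method $\xi_q$.

**Method $\xi_q$**

1. If $|S|\le s-2$, everybody pays $a(|S|)$.
2. If $|S|=s-1$, the first $r-1$ users pay $\nu$ and the others pay $\mu$.
3. If $|S|\in\{s,s+1\}$, user $i$ pays $\mu-u\,y_q(S,i)$, where the *discount* $y_q(S,i)\in[0,1]$ is given below.
4. If $|S|\ge s+2$, the first $s+2$ users pay $\lambda$, and the user of rank $j>s+2$ pays $m_j$.

Discounts that are not mentioned are 0. For a coalition $S$ of size $s$ there are three cases.

- **(a)** $S$ is inactive. The first $r+1$ users get discount 1.
- **(b)** $S\in Y_e$ for an equation $e$. The first $r$ users get 1. For each variable $v$ of $e$, user $w_t$ gets $q_v$, where $t$ is the type of $v$.
- **(c)** $S\in Y_v$ for a variable $v$ of type $t$. The first $r$ users get 1, user $w_t$ gets $q_v$, and user $w_4$ gets $1-q_v$.

Now let $R$ have size $s+1$. Its subsets of size $s$ are pairwise neighbors, and the incidence graph has no triangles. So these subsets meet at most two families. If they meet two, these belong to an equation and one of its variables. This leaves three cases for the special users in $R$.

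- **(d)** $R$ has no active subset. The special users get 0.
- **(e)** $R$ has active subsets, all in the family of one variable. The special users get the same discounts as in (c).
- **(f)** $R$ has a subset in the family of an equation. Users $w_1,w_2,w_3$ get the same discounts as in (b), and $w_4$ gets 1.

These discounts total 0, 1 and 2 respectively, whatever $q$ is. Subtracting this total from $\beta$ leaves an amount between $r+2$ and $s-3$. Hand it out to the ordinary members of $R$ in order, one unit each, with any fractional remainder going to the next member. There is enough room, since $R$ has at least $s-3$ ordinary members.

The map $q\mapsto\xi_q$ is affine and injective. Only the shares of special users in coalitions of sizes $s$ and $s+1$ depend on $q$.

LEMMA 4. *For every $q\in\mathcal Q'$, $\xi_q$ is a cross-monotonic cost sharing method.*

PROOF. All shares are nonnegative. The discounts total $r+1$ at size $s$ and $\beta$ at size $s+1$, so Lemma 3 gives the budget constraints at sizes $s-1$, $s$ and $s+1$. At other sizes they are immediate.

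Consider adding one user. Up to size $s-2$, shares do not rise, because $a$ is nonincreasing. Shares at size $s-1$ lie in $[\mu,a(s-2)]$, and those at sizes $s$ and $s+1$ lie in $[\lambda,\mu]$. From size $s+2$ on, a share is at most $\lambda$ and is a fixed nonincreasing function of rank, since $m_{s+3}\le a(s+2)$. Adding a user never lowers a rank.

It remains to show that $y_q(R,i)\ge y_q(S,i)$ when $S\subset R$ have sizes $s$ and $s+1$. An ordinary user with a positive discount in $S$ has rank at most $r+2$ in $R$, so she gets 1 there. Special users get 0 in an inactive $S$, because their rank is at least $s-3$. If $S$ is active, cases (e) and (f) give each special user at least her discount in $S$. □

## 5. FACES AND CORNER POINTS

Let $\mathcal F$ be the face of $\mathcal P$ obtained by imposing equality in every defining inequality that is tight for all the methods $\xi_q$.

For $i\in S\subset R$, say that the pairs $(S,i)$ and $(R,i)$ are *tied* if $\xi_q(S,i)=\xi_q(R,i)$ for all $q$. In that case every inequality for $i$ along a chain from $S$ to $R$ is tight. Hence tied pairs have equal shares throughout $\mathcal F$.

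LEMMA 5. *Every $\xi\in\mathcal F$ has the following properties.*

1. *In coalitions of size $s+2$, every user pays $\lambda$.*
2. *In coalitions of size $s-1$, every special user pays $\mu$.*
3. *There is a $q\in\mathcal Q'$ such that $\xi=\xi_q$ on all coalitions of sizes $s$ and $s+1$.*

PROOF. We determine the two prices first, and then read off $q$.

*The low price.* Let $S,S'$ be neighbors of size $s+2$ containing $i$, where $i$ is not the last user of $S\cup S'$. Both $(S,i)$ and $(S',i)$ are tied to $(S\cup S',i)$, so their shares agree.

For $i<n$, such exchanges connect all coalitions of size $s+2$ that contain $i$: first bring in user $n$, and then exchange freely while keeping $i$ and $n$. So $i$ pays the same amount $\lambda_i$ in all of them. The budget constraints for subsets of $U-n$ force the $\lambda_i$ to be equal, and hence equal to $\lambda$. The remaining budget constraints force user $n$ to pay $\lambda$ as well. This proves property 1.

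Any pair whose discount is 1 for all $q$ is tied to a pair of size $s+2$. Its share under $\xi$ is therefore $\lambda$.

*The high price.* Call $(S,i)$ *high* if $S$ is an inactive coalition of size $s$ in which $i$ has rank at least $r+2$. A high pair is tied to $(S-j,i)$ for every $j\in S-i$. So two high pairs of the same user have equal shares when their coalitions are neighbors.

Starting from a high pair, repeatedly replace the largest member other than $i$ by the smallest nonmember, as long as the latter is smaller. The rank of $i$ never drops. After the first exchange the coalition contains user 1, so it is inactive. The process ends at the coalition consisting of $i$ and the $s-1$ smallest other users. Hence all high pairs of a user $i\ge r+2$ have the same share $\mu_i$.

For any $k$-subset $B$ of $\{r+2,\dots,n\}$, the coalition $\{1,\dots,r+1\}\cup B$ is inactive, and its first $r+1$ users pay $\lambda$. Its budget constraint reads $\sum_{i\in B}\mu_i=k\mu$. As $0<k<n-r-1$, it follows that every $\mu_i$ equals $\mu$. In particular, all shares in inactive coalitions are as prescribed in (a).

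Every coalition of size $s-1$ extends to one of size $s$ containing user 1. A special user forms a high pair with that extension, which proves property 2.

Next let $S$ be active, and let $i$ be an ordinary user of rank at least $r+1$ in $S$. The pair $(S,i)$ is tied to $(S-w_4,i)$. Adding user 1 to $S-w_4$ gives a high pair, so $\xi(S,i)=\mu$. Thus all ordinary users pay their prescribed shares at size $s$.

*The variables.* For active $S$, put $y(S,w_t)=(\mu-\xi(S,w_t))/u$ for $1\le t\le4$. These four numbers are nonnegative, by property 2 and cross-monotonicity. They sum to 1, by the budget constraint. If (b) or (c) assigns no discount to $w_t$, then $(S,w_t)$ is tied to a pair of size $s-1$, so $y(S,w_t)=0$.

Fix a variable $v$ of type $t$. Let $N_v$ be the union of $Y_v$ and the families of the equations containing $v$. By Lemma 2, $N_v$ is connected. If $S,S'\in N_v$ are neighbors, then by (e) and (f) both $(S,w_t)$ and $(S',w_t)$ are tied to $(S\cup S',w_t)$. So $y(S,w_t)$ has a single value on $N_v$, which we call $q_v$.

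For $S\in Y_e$, the identity $\sum_t y(S,w_t)=1$ now says that $q$ satisfies $e$. Hence $q\in\mathcal Q'$. For $S\in Y_v$, it says that $y(S,w_4)=1-q_v$. Hence $\xi=\xi_q$ at size $s$.

Finally let $|R|=s+1$. The pair of each special user in $R$ is tied to a pair of size $s$ or $s+2$. So is the pair of each ordinary user whose discount is 0 or 1. All these shares therefore agree with $\xi_q$. At most one user remains, and the budget constraint determines her share. □

THEOREM 6. *Let $n$ exceed an absolute constant. Let $C$ be a nondecreasing submodular cardinality cost function on $n$ users satisfying (2), and let $\mathcal Q\subset\mathbb R^d$ be a polytope in standard form of size at most $2^n/n^{22}$. Then $\mathcal P$ has a face affinely isomorphic to $\mathcal Q$. More precisely, there are pairs $(S_j,i_j)$ and numbers $\mu,\eta>0$ such that*
$$\xi\ \longmapsto\ \left(\frac{\mu-\xi(S_j,i_j)}{\eta}\right)_{j=1}^d$$
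*maps this face bijectively onto $\mathcal Q$.*

PROOF. Call a coordinate *inner* if its coalition has size $s$ or $s+1$, and *outer* otherwise. Take any $\xi\in\mathcal F$ and any $q\in\mathcal Q'$, and combine the outer coordinates of $\xi$ with the inner coordinates of $\xi_q$. We claim that the result lies in $\mathcal F$.

A constraint of $\mathcal F$ involving only one kind of coordinate holds because both $\xi$ and $\xi_q$ lie in $\mathcal F$. Every other constraint compares an inner share of some user with her share in a coalition of size $s-1$ or $s+2$.

If the user is ordinary, her inner shares under $\xi$ and $\xi_q$ agree, by property 3 of Lemma 5. The constraint then holds because $\xi$ satisfies it. If she is special, her shares at sizes $s-1$ and $s+2$ under $\xi$ and $\xi_q$ agree, by properties 1 and 2. The constraint then holds because $\xi_q$ satisfies it. This proves the claim.

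Together with property 3, the claim shows that $\mathcal F=\mathcal I\times\mathcal O$. Here $\mathcal I$ consists of the inner parts of the methods $\xi_q$, and $\mathcal O$ is the projection of $\mathcal F$ on the outer coordinates. For any corner point $o$ of $\mathcal O$, the set $\mathcal I\times\{o\}$ is a face of $\mathcal F$, and hence of $\mathcal P$. It is affinely isomorphic to $\mathcal Q'$, and each variable $v$ appears in it as a share $\mu-uq_v$. By Lemma 1, we may take $\eta=4^{-L}u$. □

COROLLARY 7. *Fix an infinite nondecreasing concave sequence $c$ with $c(0)=0$. If $c$ is linear, then $\mathcal P$ is a single point for every $n$. Otherwise the conclusion of Theorem 6 holds for all sufficiently large $n$. In particular, $\log L+O(\log\log L)$ users then suffice to obtain every polytope of size $L$ as a face.*

PROOF. Cross-monotonicity bounds every share by $c(1)$. If $c$ is linear, the budget constraints force equality. Otherwise $h(j)$ is eventually at least a positive constant, while $c(n)\le nc(1)$. So (2) holds for large $n$. □

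A simplex of dimension $d$ has size $d+2$, and $\mathcal P$ has dimension less than $n2^{n-1}$. So the size bound in Theorem 6 can be improved by at most a polynomial factor.

COROLLARY 8. *Fix a nonlinear, integer valued sequence $c$ as in Corollary 7. For all sufficiently large $n$, the largest denominator $D$ of a share at a corner point of $\mathcal P$ satisfies*
$$2^n/n^{23}\ \le\ \log D\ \le\ n2^{n}\log n.$$

PROOF. Let $\ell=\lfloor2^n/n^{22}\rfloor-5$. Apply Theorem 6 to the single point defined by $z_1=0$, $z_2=1$ and $2^\ell z_3=1$, which has size $\ell+5$. We get a corner point with three shares $x_1,x_2,x_3$ such that
$$0<x_1-x_3=2^{-\ell}(x_1-x_2)\le2^{-\ell}c(1).$$
Distinct fractions with denominators at most $D$ differ by at least $D^{-2}$. Hence $D^2\ge2^\ell/c(1)$, which gives the lower bound.

A corner point solves a nonsingular integer system with $n2^{n-1}$ rows, each of norm at most $\sqrt n$. Cramer's rule and Hadamard's inequality give the upper bound. □

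Compare this with *weakly* cross-monotonic methods, which are only required to choose a core allocation for each coalition. They form a product of cores. By Shapley's theorem, all corner points of that product are integral whenever the submodular cost function is.

We leave open whether (2) can be weakened to $h(\lceil n/2\rceil)>0$, and which other submodular cost functions have universal polytopes.

## 6. RELAXING THE CHARACTERIZATION

The corner points of Corollary 8 are complicated because of very small differences between prices. We now show that ignoring small differences does not lead to a short list of methods either. Define the *distance* between two methods to be
$$\max_S\ \sum_{i\in S}|\xi(S,i)-\xi'(S,i)|.$$

THEOREM 9. *Let $C$ be the unit cost function, and let $n$ be sufficiently large. Let $\mathcal M$ be a finite set of cost sharing methods such that every cross-monotonic method is within distance $1/300$ of a convex combination of members of $\mathcal M$. Then $|\mathcal M|\ge2^{2^{n/3}}$.*

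PROOF. Put $\sigma_i=1$ for $i\le n/2$ and $\sigma_i=-1$ otherwise. Let $\bar\sigma(S)$ be the average of $\sigma$ over $S$.

There are $2^n/n^{O(1)}$ coalitions with $\lfloor n/4\rfloor$ users of each sign, and a Hamming ball of radius $n/10$ contains at most $2^{0.47n}$ sets. So we can greedily choose a family $\mathcal K$ of at least $2^{n/2}$ such coalitions, with pairwise symmetric differences of size at least $n/10$.

For $\mathcal A\subseteq\mathcal K$, let $f(S)$ be the maximum of 0 and the numbers $n/10-|S\triangle T|$ for $T\in\mathcal A$. Define
$$\xi_{\mathcal A}(S,i)=\frac1{|S|}+\frac{f(S)\,(\sigma_i-\bar\sigma(S))}{3n^2}.$$
These shares are nonnegative and sum to 1.

Adding a user to $S$ lowers the first term by at least $1/n^2$. It changes $f$ by at most 1, and $\bar\sigma$ by at most $2/(|S|+1)$. Moreover $f(S)\le n/10$, and $f(S)>0$ implies $|S|\ge n/5$. So the numerator of the second term changes by at most 3, and $\xi_{\mathcal A}$ is cross-monotonic.

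If $S\in\mathcal K$ belongs to exactly one of $\mathcal A$ and $\mathcal A'$, the two methods differ on $S$ by a total of $|S|/(30n)>1/70$. We thus have at least $2^{2^{n/2}}$ cross-monotonic methods at pairwise distances greater than $1/70$.

We finish with a standard sampling argument [1]. Let $\epsilon=1/300$ and $t=\lceil3n/\epsilon^2\rceil$. Given a convex combination of members of $\mathcal M$, draw $t$ members independently according to its weights, and average them.

Consider any of the $3^n$ pairs $T\subseteq S$. By Hoeffding's inequality, the total share of $T$ in $S$ deviates by more than $\epsilon/2$ with probability at most $2e^{-3n/2}$. So some average has no such deviation, and it is within distance $\epsilon$ of the combination.

Hence every $\xi_{\mathcal A}$ is within $2\epsilon$ of an average of $t$ members of $\mathcal M$. Since $4\epsilon<1/70$, these averages are all different. Therefore $|\mathcal M|^t\ge2^{2^{n/2}}$, and the theorem follows because $t=O(n)$. □

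In particular, the $n!$ incremental methods remain insufficient in this approximate sense even after adding every method that can be described, in any fixed encoding, with $2^{n/4}$ bits.

## 7. REFERENCES

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199:339–355, 1994.

[2] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, pages 97–132. Stanford University Press, 1960.

[3] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17:806–821, 2006.

[4] M. Grabisch and H. R. Tiwary. Polyhedral methods for cooperative games: small lifts and hard faces. arXiv:2609.24593, 2026.

[5] K. Jain and V. V. Vazirani. Applications of approximation algorithms to cooperative games. In *Proc. 33rd ACM Symposium on Theory of Computing*, pages 364–372, 2001.

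[6] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 18:511–533, 2001.

[7] H. Norde and H. Reijnierse. A dual description of the class of games with a population monotonic allocation scheme. *Games and Economic Behavior*, 41:322–343, 2002.

[8] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

[9] Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2:378–394, 1990.

[10] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *Proc. 13th ACM Symposium on Theory of Computing*, pages 263–277, 1981.
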